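# The Smallest-Eigenvalue Distributions of Random Matrices with Finite-Variance Entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $m$ smallest eigenvalues of $nAA^*$, where $A$ is an $n\times(n+a)$ matrix with i.i.d. entries $\zeta$ of mean zero and variance one. The entries are real, or complex with i.i.d. real and imaginary parts. No higher moment and no density is assumed. For a small absolute constant $\gamma>0$ and $m,a\le n^\gamma$, we show that the probability of every monotone event lies between its probabilities under two dilations of the Laguerre hard-edge law, up to a relative error $n^{-\gamma}$ and an additive error $\exp(-n^\gamma)$. Both dilations are of order $\delta_n=\mathbb E[|\zeta|^4/(n+|\zeta|^2)]$ and have the same sign. In particular, the hard-edge law is universal under two moments. For fixed $a$ and $1\le s\le n^\gamma/10$, the probability of the gap $[0,s]$ is asymptotic to its Laguerre value if and only if $s\delta_n\to0$. Hence the Coulomb-fluid gap formula holds on some polynomial range of $s$ exactly when the entries have a moment of order greater than two.

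## 1. Introduction

The probability that the Laguerre ensemble has no eigenvalue in a long interval at the origin was computed by Chen and Manning [1] from Dyson's continuum approximation [3]. In a sequel [2] they treated the two smallest eigenvalues and proposed the $m$ smallest as a problem. They also asked how generally the electrostatic picture behind these calculations is valid. We take up that question for matrices with independent entries, whose eigenvalues do not form a Coulomb gas.

Let $\xi$ be a real random variable with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. In the real case ($\beta=1$, $\mathbb F=\mathbb R$) put $\zeta=\xi$. In the complex case ($\beta=2$, $\mathbb F=\mathbb C$) put $\zeta=(\xi+i\xi')/\sqrt2$, where $\xi'$ is an independent copy of $\xi$. Let $A$ be an $n\times N$ matrix of independent copies of $\zeta$, with $N=n+a$ and $a\ge0$. Let $x_1\le\dots\le x_n$ be the eigenvalues of $nAA^*$, and write $P_n$ for the law of $(x_1,\dots,x_m)$.

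For Gaussian $\xi$ we write $P_n^G$. The eigenvalues then have the Laguerre density, proportional to

$$
\prod_{i<j}|x_i-x_j|^\beta\prod_j x_j^{\alpha}e^{-\beta x_j/2n},\qquad \alpha=\frac\beta2(a+1)-1, \tag{1}
$$

and $P_n^G$ converges weakly to a law $P_\infty$ on $(0,\infty)^m$ [4]. As $s\to\infty$, its gap formation probability satisfies

$$
E_\beta(s):=P_\infty(x_1>s)\sim C_{\beta,\alpha}\,
\frac{\exp\left[-\beta s/2+2\alpha\sqrt s\,\right]}{(4s)^{\alpha(\alpha+1-\beta/2)/2\beta}} . \tag{2}
$$

This is the formula of [1, 2], whose variable $s$ is $\beta^2$ times ours. It was proved by Ramírez, Rider and Zeitouni [5], and the constant is now known for all $\beta$ and $\alpha$ [6].

Much less is known for other entries. Tao and Vu [7] proved that $P_n$ is within $n^{-c}$ of its Gaussian counterpart when $\xi$ has a sufficiently high moment. Such an additive error hides (2) once $s$ exceeds a multiple of $\ln n$. For subgaussian entries, Nguyen and Vu [8] obtained the bound $P_n(x_1>s)\le Ce^{-c\sqrt s}$.

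The charging-energy argument of [2] suggests what to expect. The cost of a gap is proportional to the square of the expelled charge. A relative change $\delta$ in the density at the origin should therefore change $\ln E_\beta(s)$ by an amount of order $s\delta$. We shall see that large entries raise this density by an amount of order

$$
\delta_n:=\mathbb E\,\frac{|\zeta|^4}{n+|\zeta|^2}, \tag{3}
$$

up to a polynomially small error. By dominated convergence, $\delta_n\to0$.

Call a Borel set $E\subset[0,\infty)^m$ *monotone* if it is increasing or decreasing for the coordinatewise order. Write $\lambda E=\{\lambda x:x\in E\}$.

**Theorem.** *Let $\gamma=1/5000$. For every $\xi$ of mean zero and variance one there are constants $0<c_1<C_1$ and $n_0$ with the following property. Let $n\ge n_0$ and $m,a\le n^\gamma$, and let $E\subset[0,\infty)^m$ be monotone. Let $p_-$ and $p_+$ be the smaller and the larger of*

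$$
P_\infty\big((1+c_1\delta_n)E\big),\qquad P_\infty\big((1+C_1\delta_n)E\big).
$$

*Then*

$$
(1-n^{-\gamma})\,p_--e^{-n^\gamma}\;\le\;P_n(E)\;\le\;(1+n^{-\gamma})\,p_++e^{-n^\gamma}. \tag{4}
$$

In particular, for fixed $m$ and $a$, two moments suffice for $P_n\to P_\infty$. Since (4) also controls rare events, it carries the complete asymptotic formulae of the Laguerre ensemble over to other entries, including random signs, on the ranges given in Section 4. We have not tried to optimize $\gamma$.

The proof begins with the reduction of Tao and Vu [7], in which a few rows of $A$ are projected onto the kernel of the others. With only two moments the resulting small matrix need not be close to Gaussian. We show that it has a Gaussian component, and that a very small shift followed by a rotation makes some of its rows exactly Gaussian. A second reduction then gives a Laguerre ensemble multiplied by a random scale. The scale is read off from the density.

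Section 2 estimates the density at the hard edge, and Section 3 carries out the two reductions. Section 4 proves the Theorem and derives the distribution functions. Section 5 contains our conclusions. Two estimates used in Section 3 are proved in the appendices.

## 2. The Density at the Hard Edge

Throughout, $n$ is large, and $c,C$ are positive constants that depend only on the law of $\xi$. We use the scales

$$
w=\lfloor n^{1/1400}\rfloor,\quad \varepsilon=w^{-1},\quad L=w^{1/3},\quad h=w^5,\quad k=w^{14},\quad \ell=w^{45}\le n^{1/31}. \tag{5}
$$

We assume $m,a\le L$, which covers the range of the Theorem. An event is *negligible* if its probability is at most $Ce^{-L}$. A *standard Gaussian* matrix has independent entries distributed as $\zeta$ is for Gaussian $\xi$.

### 2.1 The Small Part of an Entry

Fix $\tau$ such that $\xi$, conditioned on $|\xi|\le\tau$, has variance $v>0$. Put $p_0=\mathbb P(|\xi|\le\tau)$ and $\sigma^2=p_0v$. Each entry is built from $\beta$ copies of $\xi$, and we call a copy *small* if its modulus is at most $\tau$. For a given set of rows, let $\mathcal F$ record which copies are small, together with the values of the others.

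A row splits as $y=\bar y+y^\circ$, where $\bar y=\mathbb E[y\mid\mathcal F]$. The entries of $\bar y$ are i.i.d., with mean zero and variance $1-\sigma^2$. Given $\mathcal F$, the real coordinates of $\sqrt\beta\,y^\circ$ in the small positions are i.i.d., bounded and centred, with variance $v$. The other coordinates vanish.

Call a random row $y$ *admissible* if $\mathbb E\,y^*y\le I$ and

$$
\mathbb P\big(yKy^*\le c_0\operatorname{Tr}K\big)\le Ce^{-c\operatorname{Tr}K}\qquad\text{for all }0\le K\le I, \tag{6}
$$

where $c_0>0$ depends only on the law of $\xi$.

The rows of $A$ and of $A^*$ are admissible. To see this, let $y'$ be a conditionally independent copy of $y$ given $\mathcal F$. Then

$$
\mathbb P\big(|yK^{1/2}|\le u\mid\mathcal F\big)^2\le \mathbb P\big(|(y-y')K^{1/2}|\le 2u\mid\mathcal F\big).
$$

By Chernoff's bound, the conditional mean of $|(y-y')K^{1/2}|^2$ is at least $\sigma^2\operatorname{Tr}K$, except with probability $e^{-c\operatorname{Tr}K}$. Given $\mathcal F$, the vector $y-y'$ has independent, bounded, centred coordinates. Also $\|K\|\le1$ and $\|K\|_{\rm HS}^2\le\operatorname{Tr}K$. The Hanson–Wright inequality [20] now gives (6).

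The same argument proves (6) for the sum of an arbitrary random row and an independent Gaussian row whose entries have variance $\sigma^2$ or $\sigma^2/2$.

### 2.2 Bounds on the Resolvent

Quadratic forms in heavy-tailed rows have poor upper tails. We obtain concentration from exchangeability instead.

**Lemma 1.** *Let $y_1,\dots,y_p$ be i.i.d. Let $f(y;Y)\in[0,1]$ depend on a row $y$ and an unordered collection $Y$ of rows. Put*

$$
F_i=\frac1i\sum_{j\le i}f\big(y_j;\{y_r:r\le i,\ r\ne j\}\big),\qquad
G_i=\mathbb E\big[f(y_i;\{y_1,\dots,y_{i-1}\})\mid y_1,\dots,y_{i-1}\big].
$$

*Then, for $s<p$ and $u>0$,*

$$
\mathbb P\Big(\Big|\sum_{p-s<i\le p}(F_i-G_i)\Big|>2u\Big)\le4e^{-u^2/2s}.
$$

*Proof.* Put $f_i=f(y_i;\{y_1,\dots,y_{i-1}\})$. The variables $f_i-G_i$ are martingale differences.

Let $\mathcal G_i$ be generated by the unordered collection $\{y_1,\dots,y_i\}$ and by $y_{i+1},\dots,y_p$. Then $\mathcal G_i\subset\mathcal G_{i-1}$, the variable $f_i$ is $\mathcal G_{i-1}$-measurable, and $\mathbb E[f_i\mid\mathcal G_i]=F_i$. Thus the $f_i-F_i$ are martingale differences in the reverse order. Apply Azuma's inequality to both sums. ∎

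For a normalization $\nu$, put $K_Z(\eta)=\eta^2(\nu ZZ^*+\eta^2)^{-1}$. Let $Z_{(i)}$ be $Z$ without its row $y_i$. Schur's formula reads

$$
K_Z(\eta)_{ii}=\frac{\eta^2}{\eta^2+\nu\,y_iK_{Z_{(i)}^*}(\eta)\,y_i^*}. \tag{7}
$$

The traces of $K_Z$ and $K_{Z^*}$ differ by the difference of the dimensions of $Z$. By interlacing, deleting a row changes either trace by at most one.

**Lemma 2.** *Let $\nu\in\{n,\ell,k\}$ and $L\le b\le\sqrt\nu$. Let $Z$ have i.i.d. admissible rows, with both dimensions within $b$ of $\nu$. Let $x_1\le x_2\le\cdots$ be the eigenvalues of $\nu ZZ^*$. With probability at least $1-e^{-2L}$,*

$$
\max_iK_Z(\eta)_{ii}\le C\eta/\nu,\qquad c\eta\le\operatorname{Tr}K_Z(\eta)\le C\eta\qquad(Cb\le\eta\le\nu), \tag{8}
$$

$$
x_j\ge cj^2\quad(j\ge Cb),\qquad x_j\le Cj^2\quad(Cb\le j\le c\nu). \tag{9}
$$

*Proof.* Since $K_Z(\eta)\le K_Z(2\eta)\le4K_Z(\eta)$, it suffices to treat dyadic $\eta$.

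Apply Lemma 1 with $s=\lceil400L\rceil$ and $u=s/8$, taking for $f$ the indicator of $yK_{Y^*}y^*\le4\operatorname{Tr}K_{Y^*}$. Markov's inequality gives $G_i\ge3/4$. Hence, except with probability $e^{-3L}$, some $F_i$ is at least $1/2$.

All the traces involved are at most $T':=\operatorname{Tr}K_Z+C'b$, for an absolute constant $C'$. Summing (7) for the matrix formed by the first $i$ rows gives

$$
T'\ge\frac\nu4\,\frac{\eta^2}{\eta^2+4\nu T'} .
$$

As $\eta\le\nu$, this forces $T'\ge\eta/8$, which proves the lower bound on the trace. Now apply (6) in (7), with a union bound over the rows. This gives the bound on the diagonal, and so the upper bound on the trace.

It follows that $\#\{j:x_j\le\eta^2\}\le C\eta$ for $\eta\ge Cb$, which is the first half of (9).

For the second half, write $x_j=R^2j^2$, where we may assume $R\ge1$. Then $\sum_{r>j}x_r^{-1}\le C/(Rj)$. Choose a constant $C''$ so that the lower bound in (8) is at least $2j$ at $\eta=C''j$. Then

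$$
2j\le\operatorname{Tr}K_Z(\eta)\le j+\frac{C\eta^2}{Rj},
$$

so $R$ is bounded. ∎

### 2.3 The Contribution of the Large Entries

**Proposition 3.** *Fix $\eta\in[w^4/2,2w^4]$. Outside a negligible event, the eigenvalues of $nAA^*$ satisfy*

$$
1+c_1\delta_n-C\varepsilon\le\Big(\sum_{j\le h}\frac{\eta}{x_j+\eta^2}\Big)^2\le1+C_1\delta_n+C\varepsilon . \tag{10}
$$

*For the eigenvalues of $kGG^*$, with $G$ standard Gaussian of size $k\times(k+a)$, the middle term is $1+O(\varepsilon)$ outside a negligible event.*

*Proof.* Take $\nu=n$ and $s=w^3$, and let $A_i$ consist of the first $i$ rows of $A$. We may assume the conclusions of Lemma 2, with $b=2w^3$, for $A_i$ and $A_i^*$ whenever $n-s\le i\le n$.

Put $T=\operatorname{Tr}K_A(\eta)$, so that $T\asymp\eta$. All the traces below equal $T(1+O(\varepsilon))$. By (9), the sum in (10) is $T/\eta+O(\eta/h)=T/\eta+O(\varepsilon)$.

Apply Lemma 1, with $u=\varepsilon s$, to the function $f$ defined by

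$$
C_2f(y;Y)=\min\Big\{\frac{\eta}{\eta^2/n+yK_{Y^*}y^*},\ C_2\Big\},
$$

where $C_2$ is a large constant. By (7) and (8), the truncation is inactive in $F_i$. Thus $C_2F_i=T/\eta+O(\varepsilon)$.

To compute $G_i$, condition on $A_{i-1}$. Put $K=K_{A_{i-1}^*}$ and $V=yKy^*/\operatorname{Tr}K$. Then $\mathbb EV=1$, and $\mathbb P(V<c_0)\le Ce^{-c\eta}$ by (6). Using $1/V=2-V+(V-1)^2/V$, we find

$$
C_2G_i=\frac\eta T\Big(1+\mathbb E\Big[\frac{(V-1)^2}{V};\,V\ge c_0\Big]\Big)+O(\varepsilon). \tag{11}
$$

It therefore suffices to place the expectation in (11) between $c\delta_n-C\varepsilon$ and $C\delta_n+C\varepsilon$.

Let $\psi(u)=\sqrt{1+u^2}-1$. On $V\ge c_0$ we have $(V-1)^2/V\asymp\psi(V-1)$. The off-diagonal part of $V$ has second moment at most $2/\operatorname{Tr}K$. Since $\psi$ is 1-Lipschitz, we may replace $V-1$, at a cost $O(\varepsilon)$, by

$$
S_N=\sum_{j\le N}X_j,\qquad X_j=\frac{K_{jj}}{\operatorname{Tr}K}\big(|y_j|^2-1\big).
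$$

Write $S_j$ for the partial sums. The $X_j$ are independent and centred, so

$$
\mathbb E\psi(S_N)=\sum_j\mathbb E\big[\psi(S_{j-1}+X_j)-\psi(S_{j-1})-\psi'(S_{j-1})X_j\big].
$$

Each bracket lies between $0$ and $C\psi(X_j)$. It is at least $c\psi(X_j)$ when $|S_{j-1}|\le1$.

The weights $K_{jj}/\operatorname{Tr}K$ sum to one and are at most $C/n$. At least $cn$ of them therefore exceed $1/(4n)$. Since $\psi(u)\asymp u^2/(1+|u|)$, this gives

$$
c\delta_n-C/n\le\sum_j\mathbb E\psi(X_j)\le C\delta_n+C/n .
$$

The right side tends to zero, so $\mathbb P(|S_{j-1}|\le1)\ge1/2$ for every $j$. Consequently $\mathbb E\psi(S_N)\asymp\sum_j\mathbb E\psi(X_j)$, which proves (10).

The Gaussian statement has the same proof with $k$ in place of $n$. In that case $\delta_k\le3/k$. ∎

## 3. The Reduction to the Laguerre Ensemble

For a matrix $Z$ with $p$ rows, let $\mathbf x(Z)$ be the vector of the $h$ smallest eigenvalues of $pZZ^*$.

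For random vectors in $[0,\infty)^h$, write $\mathbf x\approx\mathbf y$ if, for every monotone $E$,

$$
\mathbb P(\mathbf x\in E)\le(1+C\varepsilon)\,\mathbb P\big((1\pm C\varepsilon)\mathbf y\in E\big)+Ce^{-L}, \tag{12}
$$

and the same holds with $\mathbf x$ and $\mathbf y$ interchanged. The sign is $+$ for increasing $E$ and $-$ for decreasing $E$. This relation is transitive, at the price of enlarging $C$. It holds in each of the following two cases.

**(a)** The vectors can be coupled so that, outside a negligible event, corresponding coordinates agree up to a factor $1+O(\varepsilon)$.

**(b)** For all Borel sets $E$ we have $\mathbb P(\mathbf x\in E)\le(1+C\varepsilon)\mathbb P(\mathbf y\in E)+Ce^{-L}$, and conversely.

We also use (b) as a relation between random matrices.

Both reductions rest on the following observation.

**Lemma 4.** *Let $H>0$ have eigenvalues $\lambda_1\le\lambda_2\le\cdots$, with $\lambda_h\le Ch^2$. Put $K=h^2(H+h^2)^{-1}$. Let $Q$ be Hermitian, with $\|K^{1/2}(Q-I)K^{1/2}\|\le\varepsilon$. Then, for $j\le h$, the $j$th largest eigenvalue of $H^{-1/2}QH^{-1/2}$ is $(1+O(\varepsilon))/\lambda_j$.*

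*Proof.* The hypothesis says that $\pm(Q-I)\le\varepsilon(I+H/h^2)$. Hence

$$
\pm\big(H^{-1/2}QH^{-1/2}-H^{-1}\big)\le\varepsilon\,(H^{-1}+h^{-2}).
$$

Apply the min–max principle. ∎

The error here is multiplicative, however small $\lambda_1$ may be.

### 3.1 The Schur Complement

Let $S$ be the set of the last $\ell$ row indices. Let $X$ consist of these rows of $A$, and $B$ of the others. Put $\Lambda=\mathbb Z^N$ if $\beta=1$ and $\Lambda=\mathbb Z[i]^N$ if $\beta=2$. The next lemma is proved in Appendix A.

**Lemma 5.** *Outside a negligible event, $B$ has rank $n-\ell$ and every $u\in\ker B$ satisfies*

$$
\max_j|u_j|\le C\sqrt{\ell/n}\,|u|, \tag{13}
$$

$$
\operatorname{dist}(u,\Lambda)>\ell\qquad\text{if }\ 2\ell\le|u|\le e^{4L}. \tag{14}
$$

For such a $B$, let the columns of $U=U(B)$ be an orthonormal basis of $\ker B$, and put $M=XU$. This matrix has size $\ell\times(\ell+a)$. The Schur complement of $BB^*$ in $AA^*$ is $MM^*$.

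Take $H=nAA^*$, $K=K_A(h)$ and $Q=(n/\ell)\Pi_S$, where $\Pi_S$ is the coordinate projection. By Lemma 2 we may assume $K_{ii}\le Ch/n$ for all $i$, and $x_h\le Ch^2$. These conditions do not depend on the order of the rows. By exchangeability we may therefore fix $A$ and regard $S$ as a uniformly random set of size $\ell$.

The matrix $K^{1/2}QK^{1/2}$ then has mean $K$. It is a sum of $\ell$ terms sampled without replacement, each of Hilbert–Schmidt norm at most $Ch/\ell$. Thus $\|K^{1/2}(Q-I)K^{1/2}\|_{\rm HS}$ has mean at most $Ch/\sqrt\ell$, and it changes by at most $Ch/\ell$ when one index is exchanged. By Azuma's inequality, it exceeds $\varepsilon$ with probability at most $\exp(-c\varepsilon^2\ell/h^2)$, which is negligible.

If $H>0$, the nonzero eigenvalues of $H^{-1/2}QH^{-1/2}$ are those of

$$
\frac n\ell\,(H^{-1})_{SS}=(\ell MM^*)^{-1},
$$

so Lemma 4 applies. If $H$ is singular, apply the lemma to $H+tI$ and let $t\downarrow0$. The Schur complement is continuous at $t=0$ because $BB^*$ is invertible. In either case, (a) gives

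$$
\mathbf x(A)\approx\mathbf x(M). \tag{15}
$$

### 3.2 The Gaussian Component

For the rest of Section 3 we condition on a matrix $B$ satisfying Lemma 5. All estimates are uniform in $B$.

Split the rows of $X$ as in Section 2.1, and put $D=\mathbb E[X\mid\mathcal F]\,U$. The rows of $D$ are i.i.d., with second-moment matrix $(1-\sigma^2)I$. Let $G$ and $G'$ be standard Gaussian matrices of the same size as $D$, independent of everything else. The next lemma is proved in Appendix B.

**Lemma 6.** *The matrices $M+e^{-3L}G'$ and $D+\sigma G$ satisfy relation* (b).

We now remove the perturbation $e^{-3L}G'$. The distance from a row of $D+\sigma G$ to the span of the other rows is at most $u$ with probability at most $Cu$. The least singular value is at least $\ell^{-1/2}$ times the least of these distances. It therefore exceeds $e^{-2L}$ outside a negligible event.

By Lemma 6, the same is true of $M+e^{-3L}G'$. Also $\|G'\|\le\ell$ outside a negligible event. Removing the perturbation thus changes each singular value by a factor $1+O(\ell e^{-L})$, and

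$$
\mathbf x(M)\approx\mathbf x(D+\sigma G). \tag{16}
$$

### 3.3 The Gaussian Rows

The matrix $D$ need not be small, and we do not know its law. We shall remove it from $k$ of the rows.

Put $\sigma_1=\sigma/\sqrt2$ and write

$$
D+\sigma G=D_1+\sigma_1G_2,\qquad D_1=D+\sigma_1G_1,
$$

with $G_1,G_2$ independent standard Gaussian matrices. The rows of $D_1$ are i.i.d. and admissible. Let $\Delta$ be the part of the singular value decomposition of $D_1$ that belongs to its $k$ smallest singular values. By (9), outside a negligible event,

$$
\|\Delta\|_{\rm HS}^2\le Ck^3/\ell=Cw^{-3}.
$$

Condition on such a $D_1$, and put $M_1=D_1-\Delta+\sigma_1G_2$. Consider the logarithm of the ratio of the densities of $M_1$ and $D_1+\sigma_1G_2$. Under either law it is Gaussian, with mean and variance $O(w^{-3})$. Its modulus exceeds $\varepsilon$ with probability at most $2e^{-cw}$. Hence $M_1$ and $D+\sigma G$ satisfy (b), and

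$$
\mathbf x(D+\sigma G)\approx\mathbf x(M_1). \tag{17}
$$

Multiply on the left by an orthogonal or unitary matrix, depending only on $D_1$, which makes the last $k$ rows of $D_1-\Delta$ vanish. Then $M_1/\sigma_1$ becomes

$$
Z=\begin{pmatrix}B_1\\X_1\end{pmatrix}.
$$

Here $X_1$ is a standard Gaussian matrix with $k$ rows, independent of $B_1$. Given $D_1$, the matrix $B_1$ is a fixed matrix plus a standard Gaussian one.

Put $W=(B_1B_1^*)^{-1}$ and $q=1+\operatorname{Tr}W$. We claim that, outside a negligible event,

$$
\|W\|\le Cq/k . \tag{18}
$$

First, (9) applied to $D+\sigma G$, together with (b), shows that the $2k$th smallest eigenvalue of $ZZ^*$ is at most $Ck^2/\ell$. By interlacing, $W$ has $k$ eigenvalues of size at least $c\ell/k^2$. Thus $q\ge c\ell/k$.

To bound $\|W\|$ we use a device from [19]. For a fixed unit vector $e$, the quantity $1/(e^*We)$ is the squared distance from a shifted Gaussian row to an independent subspace of codimension at least $k$. A noncentral chi-square variable dominates a central one, so with $p=\lfloor k/4\rfloor$ we have $\mathbb E(e^*We)^p\le(C/k)^p$.

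Let $g$ be an independent standard Gaussian vector. Projecting $g$ on the top eigenvector of $W$ gives

$$
(cp)^p\,\mathbb E\|W\|^p\le\mathbb E(g^*Wg)^p\le(C\ell/k)^p .
$$

By Markov's inequality, $\|W\|\le C\ell/k^2$ except with probability $e^{-p}$. This proves (18).

Let $M_2$ be the restriction of $X_1$ to $\ker B_1$, written in an orthonormal basis, and put $X_2=X_1B_1^*W^{1/2}$. Given $B_1$, these are independent standard Gaussian matrices, and $M_2$ has size $k\times(k+a)$. Block inversion gives

$$
(ZZ^*)^{-1}=(W\oplus0)+J^*(M_2M_2^*)^{-1}J,\qquad JJ^*=I+X_2WX_2^*, \tag{19}
$$

where $J=(-X_1B_1^*W,\ I)$.

Write $\mathbf g=(g_1,\dots,g_h)=\mathbf x(M_2)$. We apply Lemma 4 to $H=kM_2M_2^*$ and $Q=JJ^*/q$. By Lemma 2 we may assume $g_h\le Ch^2$ and $\operatorname{Tr}K\le Ch$. Averaging over $X_2$ and using (18), we get

$$
\mathbb E\,\|K^{1/2}(Q-I)K^{1/2}\|_{\rm HS}^2\le\frac{2(\operatorname{Tr}K)^2\,\|W\|_{\rm HS}^2}{q^2}\le\frac{Ch^2}{k}=Cw^{-4}.
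$$

By hypercontractivity [22], the norm of a Hilbert-space-valued Gaussian polynomial of degree two exceeds $u$ times its $L^2$ norm with probability at most $Ce^{-cu}$. The hypothesis of Lemma 4 therefore fails with probability at most $Ce^{-cw}$.

It follows that, for $j\le h$, the $j$th largest eigenvalue of $J^*(M_2M_2^*)^{-1}J$ is $(1+O(\varepsilon))\,kq/g_j$. By (18), the term $W\oplus0$ in (19) changes this by a relative amount at most $Ch^2/k^2$. Together with (15)–(17), this proves the following.

**Proposition 7.** *We have $\mathbf x(A)\approx\kappa\mathbf g$, where $\mathbf g=\mathbf x(M_2)$ for a standard Gaussian $k\times(k+a)$ matrix $M_2$, and $\kappa=\sigma_1^2\ell/(kq)$ is a positive random variable.*

## 4. The $m$-Smallest-Eigenvalue Distribution

### 4.1 The Scaling Limit

We first show that dilations by $1+O(\varepsilon)$ are harmless.

**Lemma 8.** *If $|\lambda-1|\le C\varepsilon$ and $E\subset[0,\infty)^m$ is a Borel set, then*

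$$
P_k^G(\lambda E)=\big(1+O(1/L)\big)P_k^G(E)+O(e^{-L}).
$$

*Proof.* Let $R=CL^2$, with $C$ large. By (9), outside a negligible event,

$$
x_m\le R,\qquad \Theta:=\sum_{j\le k}\min(1,R/x_j)\le C'L .
$$

Apply to every eigenvalue the increasing bijection $x\mapsto x+(\lambda-1)\min(x,R)$. On the event above, it multiplies $x_1,\dots,x_m$ by $\lambda$.

Consider the change in the logarithm of the density (1), with $k$ in place of $n$. The exponential factors contribute $O(\varepsilon R)$. The powers $x_j^\alpha$ and the Jacobian contribute $O(\varepsilon(a+1)\Theta)$. A difference $x_j-x_i$ with $i<j$ changes only if $x_i\le R$, and then by a relative amount $O(\varepsilon\min(1,R/x_j))$. The Vandermonde factor therefore contributes $O(\varepsilon\Theta^2)$.

The total is $O(\varepsilon L^2)=O(1/L)$. The change of variables gives

$$
P_k^G(E)\le(1+C/L)P_k^G(\lambda E)+Ce^{-L}.
$$

For the converse, replace $(E,\lambda)$ by $(\lambda E,1/\lambda)$. ∎

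*Proof of the Theorem.* We begin by locating $\kappa$. The function

$$
\rho(\mathbf x)=\sum_{j\le h}\frac{w^4}{x_j+w^8}
$$

decreases in every coordinate. By Propositions 3 and 7, outside a negligible event,

$$
1+c_1\delta_n-C\varepsilon\le\rho(\kappa\mathbf g)^2\le1+C_1\delta_n+C\varepsilon .
$$

For any fixed $t\in[1/4,4]$, the Gaussian part of Proposition 3, with $\eta=w^4/\sqrt t$, gives $\rho(t\mathbf g)^2=1/t+O(\varepsilon)$ outside a negligible event. Apply this to the two numbers $t=\kappa_\pm$ defined by

$$
1/\kappa_+=1+c_1\delta_n-C'\varepsilon,\qquad 1/\kappa_-=1+C_1\delta_n+C'\varepsilon,
$$

with $C'$ large. Since $t\mapsto\rho(t\mathbf g)$ decreases, we obtain $\kappa_-\le\kappa\le\kappa_+$ outside a negligible event.

For increasing $E$, Proposition 7 and Lemma 8 now give

$$
\Big(1-\frac CL\Big)P_k^G\big((1+C_1\delta_n)E\big)-Ce^{-L}\le P_n(E)\le\Big(1+\frac CL\Big)P_k^G\big((1+c_1\delta_n)E\big)+Ce^{-L}. \tag{20}
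$$

For decreasing $E$ the same holds with $c_1$ and $C_1$ interchanged.

It remains to replace $P_k^G$ by $P_\infty$. Put $k_0=k$ and $k_{j+1}=k_j^{100}$. For matrices with $k_{j+1}$ rows, the parameters $k$ and $L$ in (5) become $k_j$ and $L_j=L^{100^j}$. For Gaussian entries, Lemma 8 absorbs the dilations in (20). Hence, for all monotone $E$,

$$
P^G_{k_{j+1}}(E)=\big(1+O(1/L_j)\big)P^G_{k_j}(E)+O(e^{-L_j}).
$$

The errors are summable, so $P^G_{k_j}(E)=(1+O(1/L))P_k^G(E)+O(e^{-L})$, uniformly in $j$.

The laws $P^G_{k_j}$ converge weakly to a law on $(0,\infty)^m$. For increasing $E$, Skorokhod's representation and Fatou's lemma therefore give

$$
\limsup_jP^G_{k_j}\big((1+\varepsilon)E\big)\le P_\infty(E)\le\liminf_jP^G_{k_j}\big((1-\varepsilon)E\big).
$$

For decreasing $E$ the signs are reversed. One more use of Lemma 8 yields

$$
P_\infty(E)=\big(1+O(1/L)\big)P_k^G(E)+O(e^{-L}). \tag{21}
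$$

Since $L\ge\frac12n^{1/4200}$, Eqs. (20) and (21) imply (4). ∎

With slightly more than two moments, the dilations disappear.

**Corollary 1.** *Suppose $\mathbb E|\xi|^{2+\mu}<\infty$ with $0<\mu\le2$, and let $0<\theta<\min(\gamma,\mu/9)$. For large $n$, all $m,a\le n^\theta$ and all monotone $E$,*

$$
|P_n(E)-P_\infty(E)|\le n^{-\theta}P_\infty(E)+e^{-n^\theta}.
$$

*Proof.* Lemma 8 and (21) concern only Gaussian matrices, and they hold for every large integer $w$. Together they give, for monotone $E$ and $|\lambda-1|\le1/w$,

$$
P_\infty(\lambda E)=\big(1+O(w^{-1/3})\big)P_\infty(E)+O\big(e^{-w^{1/3}}\big).
$$

Take $w=\lfloor n^{\mu/3}\rfloor$, and use $\delta_n\le Cn^{-\mu/2}$ in (4). ∎

### 4.2 The Gap Formation Probability

In the next three subsections, $a$ and $m$ are fixed, and constants may depend on them. We assume only that $\xi$ has mean zero and variance one.

**Corollary 2.** *For large $n$ and $1\le s\le n^\gamma/10$,*

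$$
-Cs\delta_n-3n^{-\gamma}\le\ln\frac{P_n(x_1>s)}{E_\beta(s)}\le-cs\delta_n+3n^{-\gamma}. \tag{22}
$$

*Consequently:*

1. *For $s=s_n$ in this range, $P_n(x_1>s)\sim E_\beta(s)$ if and only if $s\delta_n\to0$.*
2. *There is a $\theta>0$ such that $P_n(x_1>s)\sim E_\beta(s)$ uniformly for $1\le s\le n^\theta$ if and only if $\mathbb E|\xi|^{2+\mu}<\infty$ for some $\mu>0$.*

*Proof.* In the ordered variables $\ln x_j$, the density (1) is log-concave. By Prékopa's theorem and passage to the limit, $\Psi(u)=-\ln E_\beta(e^u)$ is convex.

We have $\Psi(-\infty)=0$, and $\Psi(0)>0$ by the Gaussian computation in Section 4.4. So the slope of $\Psi$ at $0$ is positive. By (2), $\Psi(u)\sim\beta e^u/2$ as $u\to\infty$. Convexity now gives $\Psi'(u)\asymp e^u$ for $u\ge0$, where either one-sided derivative may be used. Hence

$$
\ln E_\beta(s)-\ln E_\beta\big((1+t)s\big)\asymp ts\qquad(s\ge1,\ 0<t\le1).
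$$

In the stated range, $E_\beta(2s)\ge e^{-n^\gamma/2}$. This absorbs the additive error in (4) and proves (22), from which the first assertion follows.

For the second assertion, a moment of order $2+\mu\le4$ gives $\delta_n\le Cn^{-\mu/2}$. Conversely, $\delta_n\ge\frac12\mathbb E[|\zeta|^2;|\zeta|^2>n]$. Polynomial decay of $\delta_n$ therefore implies a moment of order greater than two. ∎

For sums of independent variables, normal tail asymptotics on a polynomial range require a stretched-exponential moment [25]. At the hard edge, any moment beyond the second is enough.

### 4.3 The Two Smallest Eigenvalues and the $m$th Eigenvalue

We use the following result of Liu and Zhang [6, Theorem 1.2]. For fixed $j\ge1$ and $s\to\infty$, the limiting Laguerre ensemble has exactly $j$ points in $(0,s]$ with probability

$$
\big(1+O(s^{-1/2})\big)\,b_j\,s^{-j(\alpha+\beta j/2)/2}\,e^{2\beta j\sqrt s}\,E_\beta(s). \tag{23}
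$$

The constants $b_j>0$ are explicit. For $\alpha=0$, $b_1=\Gamma(\beta/2)(4\beta)^{-\beta/2}/(2\pi)$.

Suppose that $s\to\infty$, $s\le n^\gamma/10$ and $s\delta_n\to0$. A dilation of $s$ by $1+O(\delta_n)$ changes (2) and (23) by a factor $1+o(1)$. By the Theorem, $P_n(x_1>s)$ is then asymptotic to the right side of (2). For $m\ge2$, $P_n(x_m>s)$ is asymptotic to (23) with $j=m-1$.

Now let $\alpha=0$, so that $A$ is a complex square matrix or a real $n\times(n+1)$ matrix. Translating all the eigenvalues in (1) gives

$$
P_\infty(x_1>s_1,\ x_2>s_2)=e^{-\beta s_1/2}\,P_\infty(x_2>s_2-s_1).
$$

Combining this with (23) and the Theorem, we obtain the joint tail.

**Corollary 3.** *Let $\alpha=0$ and $0\le s_1<s_2\le n^\gamma/10$. If $s_2-s_1\to\infty$ and $s_2\delta_n\to0$, then*

$$
P_n(x_1>s_1,\ x_2>s_2)\sim\frac{\Gamma(\beta/2)}{2\pi}\,
\frac{\exp\left[-\beta s_2/2+2\beta\sqrt{s_2-s_1}\,\right]}{\big(4\beta\sqrt{s_2-s_1}\,\big)^{\beta/2}} .
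$$

The exponential factor is the one found for the Coulomb fluid in [2].

### 4.4 Crowding at the Origin

**Corollary 4.** *Put $b=\beta/2$. If $s\to0$ and $s\ge\exp(-n^{\gamma/2})$, then*

$$
P_n(x_m\le s)\sim(b^2s)^{bm(m+a)}\prod_{j=1}^m\frac{\Gamma(jb)\,\Gamma(1+(j-1)b)}{\Gamma((a+m+j)b)\,\Gamma(1+(a+m+j-1)b)} . \tag{24}
$$

*Proof.* By the Theorem, it suffices to prove (24) for $P_\infty$.

Integrate out the $n-m$ largest variables in (1), and evaluate the normalizations by the Laguerre–Selberg integral [26]. As $n\to\infty$, the density of $x_1<\dots<x_m\le s$ is

$$
(1+o(1))\,\frac{b^{2bm(m+a)}\,\Gamma(b)^m}{\prod_{j=1}^{2m}\Gamma((a+j)b)}\ \prod_{i<j}(x_j-x_i)^\beta\prod_ix_i^\alpha\ \ \mathbb E\prod_{i,r}\Big(1-\frac{x_i}{y_r}\Big)_+^\beta .
$$

Here the $y_r$ are the eigenvalues of $nGG^*$, with $G$ standard Gaussian of size $(n-m)\times(n+m+a)$. The mean of the inverse Wishart matrix gives

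$$
\mathbb E\sum_r y_r^{-1}=\frac{n-m}{n\,(a+2m+1-2/\beta)}\le1 .
$$

The last factor in the density thus lies between $1-\beta ms$ and $1$. Selberg's integral over $[0,s]^m$ now gives (24). ∎

### 4.5 A Comparison with Earlier Results

The closest earlier theorem is that of Tao and Vu [7]. It has been extended to sparse matrices [18] and to stable entries [17]. Aggarwal [16] proved bulk universality for Wigner matrices with $2+\mu$ moments, and the separation of large entries from small ones is familiar from that line of work. We know of no earlier proof that $P_n\to P_\infty$ for every law of finite variance.

For large $s$, the estimates of [8, 9, 10] are upper bounds with unspecified constants in the exponent. On the ranges stated, Corollaries 2 and 3 give the probability itself.

For small $s$, take $\beta=m=1$ and $a=0$. Then (24) reads $P_n(x_1\le s)\sim\sqrt s$. For subgaussian entries this is due to Sah, Sahasrabudhe and Sawhney [11]; see also [12]. Their result reaches $s=e^{-cn}$, which is further than ours. Under two moments, Rebrova and Tikhomirov [14] proved the upper bound up to a constant factor. For $m\ge2$ and real square matrices, the exponent in (24) is Szarek's for Gaussian entries, and Nguyen obtained nearly this exponent for subgaussian entries [23]. Corollary 4 gives the exponent and the constant under two moments.

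Two further ingredients are borrowed. The sampling estimate in Section 3.1 is a form of ridge leverage score sampling [15]. Appendix A adapts the least-common-denominator method of Rudelson and Vershynin [13].

## 5. Conclusions

For monotone events of probability well above $\exp(-n^\gamma)$, the smallest eigenvalues of a matrix with i.i.d. finite-variance entries behave like those of the Laguerre ensemble after a small contraction. The contraction is of order $\delta_n$, up to polynomially small errors. It multiplies the probability of a gap $[0,s]$ by a factor whose logarithm is of order $-s\delta_n$, as the charging-energy picture suggests.

The main limitation is the size of $\gamma$. When $\delta_n=o(n^{-\gamma})$, the condition $s\delta_n\to0$ holds throughout our range, so we do not reach the point where universality fails. For entries with a finite, nonzero fourth cumulant, the $1/n$ correction found in [24] suggests that this happens at $s$ of order $n$. We have not proved this. Nor have we determined the exact size of the contraction between $c_1\delta_n$ and $C_1\delta_n$.

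## Appendix A. The Arithmetic Structure of the Kernel

We first record a standard estimate. Fix a nondegenerate law $\mathfrak m$ on $\mathbb R$. Let $\omega_t$ be independent real variables whose laws are all at least $\mathfrak m/2$ as measures. There are constants $0<t_0<t_1$ and $c>0$, depending only on $\mathfrak m$, such that

$$
\Big|\mathbb E\exp\Big(i\sum_t\omega_tu_t\Big)\Big|\le\exp\Big(-c\min_{t_0\le\lambda\le t_1}\sum_t\operatorname{dist}(\lambda u_t,\mathbb Z)^2\Big). \tag{A1}
$$

Indeed, let $\omega,\omega'$ be independent with law $\mathfrak m$. Since $1-\cos2\pi x\ge8\operatorname{dist}(x,\mathbb Z)^2$,

$$
|\mathbb Ee^{i\omega_tu}|^2\le\exp\Big[-2\,\mathbb E\operatorname{dist}\Big(\frac{(\omega-\omega')u}{2\pi},\mathbb Z\Big)^2\Big].
$$

Multiply over $t$, and choose $[t_0,t_1]$ to contain $|\omega-\omega'|/2\pi$ with positive probability.

*Proof of Lemma 5.* Let $q_0<1$ be an upper bound for the masses of the atoms of $\zeta$. A row lies in a fixed subspace of codimension $r$ with probability at most $q_0^r$, because on that subspace some $r$ coordinates are determined by the rest. So $B$ fails to have full rank with probability at most $nq_0^\ell$.

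The projection onto $\ker B$ is at most $K_{B^*}(\eta)$ for every $\eta$. Lemma 2, with $b=\ell$ and $\eta=C\ell$, therefore gives (13).

Let $\mathcal I$ be the set of rows of $B$ whose entries all have modulus at most $n^{3/5}$. Each row fails this condition with probability at most $2n^{-1/5}$. Also, the mean of $\zeta\mathbf 1_{|\zeta|\le n^{3/5}}$ has modulus at most $n^{-3/5}$. Chernoff's bound and the matrix Bernstein inequality [21], applied to the truncated matrix, show that outside a negligible event

$$
|\mathcal I|\ge n-5n^{4/5},\qquad\|B_{\mathcal I}\|\le n^{7/10}. \tag{A2}
$$

Suppose that (13) and (A2) hold but (14) fails. Choose a counterexample $u$ of least norm, and choose $p\in\Lambda$ with $|u-p|\le\ell$. Some coordinate of $u$ has modulus at least $1/2$, since otherwise $\operatorname{dist}(u,\Lambda)=|u|$. By (13), $|u|\ge c\sqrt{n/\ell}$. Hence

$$
\sqrt n/\ell\le|p|\le2e^{4L}. \tag{A3}
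$$

Minimality, applied to the kernel vectors $zu$, gives

$$
\operatorname{dist}(zp,\Lambda)\ge\ell/2\qquad\text{for } z\in\mathbb F,\quad 4\ell/|p|\le|z|\le1/2 . \tag{A4}
$$

With $R=\ell n^{1/5}$, we also have $|B_{\mathcal I}p|=|B_{\mathcal I}(p-u)|\le R\sqrt n$.

Now fix a deterministic $p\in\Lambda$ satisfying (A3) and (A4). Let $y$ be a row of $A$. Let $z\in\mathbb F$ be an independent centred Gaussian variable whose real coordinates are independent with variance $R^{-2}$. Then

$$
\mathbb E\,e^{-|yp|^2/2R^2}=\mathbb E\,e^{i\operatorname{Re}(z\,yp)}\le\Big(\frac{CR\ell}{|p|}\Big)^\beta+e^{-c\ell^2}+Ce^{-cR^2}\le\Big(\frac{C'R\ell}{|p|}\Big)^\beta .
$$

The first term comes from $|z|<4\ell/(t_0|p|)$ and the third from $|z|>1/(2t_1)$. The second comes from the remaining range, by (A1) and (A4).

For a fixed set $\mathcal I$ of rows, Markov's inequality gives

$$
\mathbb P\big(|B_{\mathcal I}p|\le R\sqrt n\big)\le e^{n/2}\,(CR\ell/|p|)^{\beta|\mathcal I|}.
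$$

For $r\ge\sqrt n/\ell$, at most $(C\ell r/\sqrt n)^{\beta N}$ points of $\Lambda$ satisfy $r\le|p|<2r$. There are at most $2^n$ sets $\mathcal I$ of the size required in (A2). The total probability for one dyadic value $r\le2e^{4L}$ is therefore at most

$$
C^n\,(R\ell^2/\sqrt n)^{\beta N}\,r^{12n^{4/5}}\le C^n\,n^{-n/5}\,e^{CLn^{4/5}} .
$$

The sum over the $O(L)$ dyadic values is negligible. ∎

## Appendix B. Evaluation of the Fourier Integral

*Proof of Lemma 6.* Put $d=\beta(\ell+a)\le4\ell$ and $\iota=e^{-3L}$, and identify $\mathbb F^{\ell+a}$ with $\mathbb R^d$. Given $\mathcal F$, the rows of $\sqrt\beta\,(M+\iota G'-D)$ are independent. Each has the form

$$
V=\sum_{t\in\mathcal J}\omega_tr_t+\iota g .
$$

Here $\mathcal J\subset\{1,\dots,\beta N\}$ is the set of small positions in that row. The $\omega_t$ are i.i.d., bounded and centred, with variance $v$. The vector $g$ is standard Gaussian in $\mathbb R^d$.

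The vectors $r_t\in\mathbb R^d$ depend only on $U$. For $u\in\mathbb R^d$, the numbers $u\cdot r_t$ are, up to sign, the real coordinates of a vector of norm $|u|$ in $\ker B$. In particular $\sum_tr_tr_t^{T}=I$, and $|r_t|\le C\sqrt{\ell/n}$ by (13).

Each index belongs to $\mathcal J$ independently with probability $p_0$. We claim that, outside a negligible event, all $\ell$ rows satisfy

$$
\Big\|v\sum_{t\in\mathcal J}r_tr_t^T-\sigma^2I\Big\|\le n^{-2/5}, \tag{B1}
$$

$$
\sum_{t\in\mathcal J}\operatorname{dist}(u\cdot r_t,\mathbb Z)^2\ge c\ell^2\qquad(2\ell\le|u|\le e^{4L}). \tag{B2}
$$

For (B1), apply Hoeffding's inequality to each matrix entry. The probability of failure is at most $2d^2\exp(-cn^{1/5}/\ell^3)$.

For a fixed $u$, Eq. (14) and Chernoff's bound give (B2) except with probability $e^{-c\ell^2}$. The square root of the left side of (B2) is 1-Lipschitz in $u$. The range of $u$ has a 1-net of size $e^{O(L\ell)}$, so a union bound proves the claim.

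Fix $\mathcal F$ so that (B1) and (B2) hold. Put $\Phi(z)=\mathbb E\,e^{z\cdot V}$ for $z\in\mathbb C^d$. For $|z|\le2\ell^2$, a Taylor expansion of each factor gives

$$
\ln\Phi(z)=\tfrac12\sigma^2z\cdot z+O\big(n^{-2/5}|z|^2+\sqrt{\ell/n}\,|z|^3\big)=\tfrac12\sigma^2z\cdot z+O(n^{-1/4}). \tag{B3}
$$

Let $y\in\mathbb R^d$ with $|y|\le\ell$, and put $\vartheta=y/\sigma^2$. By Fourier inversion after Cramér's tilt, the density of $V$ at $y$ is

$$
(2\pi)^{-d}\int_{\mathbb R^d}\Phi(\vartheta+iu)\,e^{-(\vartheta+iu)\cdot y}\,du .
$$

By (B3), the region $|u|\le\ell^2$ contributes

$$
\big(1+O(n^{-1/4})\big)\,(2\pi\sigma^2)^{-d/2}e^{-|y|^2/2\sigma^2}. \tag{B4}
$$

For the rest of the integral, note that $\Phi(\vartheta)e^{-\vartheta\cdot y}\le2e^{-|y|^2/2\sigma^2}$. The ratio $\Phi(\vartheta+iu)/\Phi(\vartheta)$ is the characteristic function of $V$ under the tilted law. Since $\max_t|\vartheta\cdot r_t|=o(1)$, each tilted law of $\omega_t$ is at least half the original law. By (A1) and (B2),

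$$
\frac{|\Phi(\vartheta+iu)|}{\Phi(\vartheta)}\le e^{-\iota^2|u|^2/2}\times
\begin{cases}e^{-c\ell^2},&\ell^2\le|u|\le e^{4L}/t_1,\\[2pt] 1,&|u|>e^{4L}/t_1 .\end{cases}
$$

The integrals of this bound over the two regions are at most $\exp(-c\ell^2+O(L\ell))$ and $\exp(-ce^{2L}+O(L\ell))$. Both are absorbed in the error term of (B4). Thus (B4) is the density of $V$ throughout $|y|\le\ell$.

Finally, (B3) for real $z$ and a $\frac12$-net of the unit sphere give

$$
\mathbb P(|V|>\ell)\le2\cdot5^d\,e^{-\ell^2/8\sigma^2}.
$$

The same bound holds for $\sigma g$.

Multiplying over the $\ell$ rows, we find that the conditional densities of $M+\iota G'$ and $D+\sigma G$ have ratio $1+O(\ell n^{-1/4})=1+O(\varepsilon)$, outside a set that is negligible for both. Averaging over $\mathcal F$ proves the lemma. ∎
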